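# Unraveling Attention without Duality: An Elementary Proof of Implicit Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a multi-head self-attention block with weight decay is a non-convex problem. Sahiner et al. (2022) used semi-infinite duality to show that, for linear and ReLU activation, it is equivalent to a finite-dimensional convex program. We prove the equivalence directly. The convex variable is a sum of rank-one matrices, one per head, and surplus heads can be removed using a linear dependence among their outputs. The linear theorem is obtained exactly as stated. The ReLU theorem is obtained with the same convex program and one head per scalar prediction. We show by example that its printed bound on the number of heads is false, and that the corrected bound is asymptotically tight within a factor of two for one output channel. The proof also applies to MLP-Mixer and Fourier Neural Operator (FNO) blocks.

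## 1. Introduction

Self-attention (Vaswani et al., 2017) multiplies several learned functions of its input, so its training objective is non-convex even for one block. The main result of Sahiner et al. (2022), their Theorems 3.1 and 3.3, is that with enough heads this objective can be replaced by a convex one. The penalty becomes a nuclear norm for linear activation, and a sum of cone-constrained nuclear norms for ReLU activation.

Their proof first normalizes one layer and dualizes over the other. It then applies semi-infinite strong duality, dualizes again, and simplifies the bidual with commutation matrices. Sion's minimax theorem is used twice. Finally, a network is built from a convex solution, as a check that the solutions correspond.

We show that this last construction and its reverse make all the earlier steps unnecessary. The only further ingredient is a short argument that bounds the number of heads. Our contributions are the following.

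- We prove both self-attention equivalences without a dual problem, a minimax theorem or an optimality condition (Theorems 3.1 and 3.2).
- We show that the printed ReLU bound $m^*\le n\min\{d^2,dc\}$ is false in general (Theorem 3.3). Our replacement holds for all data and implies the printed bound for pooled classification with at most $d^2$ classes.
- We obtain the MLP-Mixer and FNO programs by changing one identity (Section 4).

### 1.1. Related Work

The argument draws on two bodies of work.

**Convex neural networks.** Pilanci & Ergen (2020) introduced convex programs indexed by activation patterns. Sahiner et al. (2021) extended them to vector outputs by means of the constrained nuclear norm. Both use duality, as does the only proof we know for ReLU attention, that of Sahiner et al. (2022). Later work studies a modified attention layer (Ergen et al., 2022) and factorized solvers (Sahiner et al., 2024).

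Closest to our proof are the duality-free arguments of Wang et al. (2022) and Mishkin et al. (2022) for two-layer perceptrons, from which we take the idea of grouping neurons by pattern. They treat scalar or one-versus-all outputs. They balance the two layers and use collinearity to keep one neuron per cone, and Wang et al. then apply Carathéodory's theorem to an optimal solution. Such merging is unavailable for attention, where one pattern can carry a matrix of rank greater than one. Our proof needs no balancing lemma, no merging and no optimal solution.

**Factorization norms.** That weight decay on two factors induces the nuclear norm on their product is classical (Srebro et al., 2005; Recht et al., 2010). Our linear case is that argument, and we claim no new idea for it. Bach et al. (2008) and Haeffele & Vidal (2015) treat more general factorizations. The latter prove that the output dimension bounds the width of a positively homogeneous model (their Proposition 11), and they also rescale units along a linear dependence. See Shenouda et al. (2023) for related width bounds. Our deletion step is this known device, the exchange step in the usual proof of Carathéodory's theorem, and we give it in full.

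What this note adds is the reduction of the attention theorems to these elementary steps, together with the counterexample.

## 2. Preliminaries

The data are $X_1,\dots,X_n\in\mathbb R^{s\times d}$, each consisting of $s$ tokens of dimension $d$. A model predicts $\hat Y_i\in\mathbb R^{s\times c}$ and pays a convex loss $\mathcal L(\hat Y_i,Y_i)$. The weight decay parameter is $\beta>0$. Brackets denote matrix entries, and parenthesized superscripts denote blocks.

Fix $\Pi\in\mathbb R^{r\times s}$ such that the loss depends on $\hat Y_i$ only through $\Pi\hat Y_i$. This is no restriction, since $\Pi=I_s$ with $r=s$ is always allowed. Average pooling allows $r=1$. We call $(\Pi\hat Y_i)_{i\le n}\in\mathbb R^{nrc}$ the *pooled output*.

We call two problems *equivalent* if every point of either one with finite penalty can be converted into a point of the other with the same pooled output and no larger penalty. The optimal values then agree, and the conversions take minimizers to minimizers. If the loss is finite and bounded below, the training objectives below are continuous and coercive, so both optimal values are attained. Otherwise, read $\min$ as $\inf$.

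### 2.1. Activation Patterns and the Constrained Nuclear Norm

For a matrix $X$, let $D_1,\dots,D_P$ be the distinct matrices $\operatorname{diag}(\mathbb 1\{Xu\ge0\})$, and put $K_j=(2D_j-I)X$. Inspecting signs entry by entry gives

$$
K_ju\ge0\ \Longrightarrow\ (Xu)_+=D_jXu. \tag{1}
$$

Every $u$ satisfies $K_ju\ge0$ for its own pattern $j$. Following Sahiner et al. (2021), define

$$
\mathcal C_j=\operatorname{conv}\{uv^\top:\ K_ju\ge0,\ \|u\|_2\|v\|_2\le1\},
\qquad
\|Z\|_{*,K_j}=\min\{t\ge0:\ Z\in t\,\mathcal C_j\}, \tag{2}
$$

with value $+\infty$ if no such $t$ exists. Each generator of $\mathcal C_j$ can be written with $\|u\|_2,\|v\|_2\le1$. Hence $\mathcal C_j$ is a compact convex set containing $0$, the minimum in (2) is attained when finite, and $\|\cdot\|_{*,K_j}$ is convex.

## 3. Implicit Convexity of Self-Attention

With $m$ heads and weights $W_{1h}\in\mathbb R^{d\times d}$, $W_{2h}\in\mathbb R^{d\times c}$, the training problem is

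$$
\min_{W_{1h},W_{2h}}\ \sum_{i=1}^n\mathcal L\Big(\sum_{h=1}^m\sigma(X_iW_{1h}X_i^\top)X_iW_{2h},\,Y_i\Big)
+\frac\beta2\sum_{h=1}^m\big(\|W_{1h}\|_F^2+\|W_{2h}\|_F^2\big). \tag{3}
$$

We omit the factor $1/\sqrt d$ inside $\sigma$, as the proofs and convex programs of Sahiner et al. (2022) do. Replacing $X_i$ by $d^{-1/6}X_i$ throughout restores it. All proofs are in Appendix A.

**Theorem 3.1.** *Let $\sigma$ be the identity and $G_i=X_i^\top X_i$. For $m\ge\min\{d^2,dc\}$, problem (3) is equivalent to the convex program*

$$
\min_{Z\in\mathbb R^{d^2\times dc}}\ \sum_{i=1}^n\mathcal L\Big(\sum_{k,\ell=1}^dG_i[k,\ell]\,X_iZ^{(k,\ell)},\,Y_i\Big)+\beta\|Z\|_*, \tag{4}
$$

*where the blocks $Z^{(k,\ell)}$ have size $d\times c$.*

Each singular triple of $Z$ is one head. With ReLU activation, there is one such matrix for each activation pattern.

**Theorem 3.2.** *Let $\sigma$ be the ReLU. Let $X\in\mathbb R^{ns^2\times d^2}$ stack the matrices $X_i\otimes X_i$, and define $D_j,K_j$ from $X$ as in Section 2.1. Let $D_j^{(i)}$ be the $i$th diagonal block of $D_j$ of size $s^2\times s^2$, and put*

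$$G_{i,j}=(X_i\otimes I_s)^\top D_j^{(i)}(X_i\otimes I_s).$$

*For $m\ge nrc$, problem (3) is equivalent to the convex program*

$$
\min_{Z_j\in\mathbb R^{d^2\times dc}}\ \sum_{i=1}^n\mathcal L\Big(\sum_{j=1}^P\sum_{k,\ell=1}^dG_{i,j}^{(k,\ell)}X_iZ_j^{(k,\ell)},\,Y_i\Big)+\beta\sum_{j=1}^P\|Z_j\|_{*,K_j}, \tag{5}
$$

*where the blocks $G_{i,j}^{(k,\ell)}$ have size $s\times s$.*

This is the program in Theorem 3.3 of Sahiner et al. (2022), where the upper limit of the penalty sum is misprinted as $m$. The size of $P$ plays no role in the equivalence, and we bound it in Appendix B.

That theorem asserts that $n\min\{d^2,dc\}$ heads suffice. Theorem 3.2 implies this whenever $rc\le\min\{d^2,dc\}$. For pooled classification with $d=c=100$, the dimensions of their experiments, it improves the bound by a factor of $100$. In general, however, no bound depending only on $n$, $d$ and $c$ is possible.

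**Theorem 3.3.** *Let $n,c\ge1$, $d\ge2$ and $\beta>0$. Put $q=\lfloor(s-1)/2\rfloor$ and suppose $nq\ge3$. There are data and labels such that, for the loss $\|\hat Y_i-Y_i\|_F^2$ and every $m<nq-2$, the optimal value of the ReLU problem (3) is strictly greater than that of (5).*

For example, if $n=c=1$, $d=2$ and $s=11$, the printed bound is two heads, but at least three are needed. For $c=1$, the worst-case number of heads lies between $n\lfloor(s-1)/2\rfloor-2$ and $ns$. We do not decide the printed bound for dimensions where neither Theorem 3.2 implies it nor Theorem 3.3 refutes it.

## 4. Alternative Mixing Mechanisms

The proofs use the architecture only to express the output of one head through a rank-one matrix. The other blocks of Sahiner et al. (2022) admit such expressions too. In each case the training problem is (3) with a different kind of head.

### 4.1. MLP Mixer

A Mixer head computes $\sigma(W_1X_i)W_2$, where $W_1\in\mathbb R^{s\times s}$ and $W_2\in\mathbb R^{d\times c}$. Take the patterns of the matrix that stacks $X_i^\top\otimes I_s$. Let $D_j^{(i,k)}$, for $i\le n$ and $k\le d$, be the consecutive $s\times s$ diagonal blocks of $D_j$. The convex variables have size $s^2\times dc$, with blocks of size $s\times c$.

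**Theorem 4.1.** *Mixer training is equivalent to the convex program with the following predictions and penalty.*

| Activation | Width | Prediction $\hat Y_i$ | Penalty |
|---|---|---|---|
| Linear | $m\ge\min\{s^2,dc\}$ | $\sum_{t,k}X_i[t,k]Z^{(t,k)}$ | $\beta\lVert Z\rVert_*$ |
| ReLU | $m\ge nrc$ | $\sum_{j,t,k}X_i[t,k]D_j^{(i,k)}Z_j^{(t,k)}$ | $\beta\sum_j\lVert Z_j\rVert_{*,K_j}$ |

### 4.2. Fourier Neural Operator

Sahiner et al. (2022) pose FNO training in circulant form, with features and output columns divided into $B$ equal groups. Ordinary FNO is the case $B=1$. Let $A_{ib}\in\mathbb R^{s\times sd/B}$ collect the circular shifts of the $b$th feature group of $X_i$. The $b$th output group is a sum of $m$ heads $\sigma(A_{ib}u)v^\top$ with $v\in\mathbb R^{c/B}$. Define $D_{b,j},K_{b,j}$ from the matrix that stacks $A_{1b},\dots,A_{nb}$.

**Theorem 4.2.** *FNO training with $B$ groups is equivalent to the convex program with the following predictions and penalty, over matrices of size $(sd/B)\times(c/B)$.*

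| Activation | Width | Group $b$ of $\hat Y_i$ | Penalty |
|---|---|---|---|
| Linear | $m\ge\min\{sd,c\}/B$ | $A_{ib}Z_b$ | $\beta\sum_b\lVert Z_b\rVert_*$ |
| ReLU | $m\ge nrc/B$ | $\sum_jD_{b,j}^{(i)}A_{ib}Z_{b,j}$ | $\beta\sum_{b,j}\lVert Z_{b,j}\rVert_{*,K_{b,j}}$ |

The linear widths in this section are those of the original paper. We claim its printed ReLU widths only where they are at least the ones above.

## 5. Conclusion

The convex attention programs describe networks of unrestricted width, with their heads sorted by activation pattern. Width beyond the number of scalar predictions is never needed. These two observations prove the equivalences and show why the number of ReLU heads can depend on the number of tokens. It remains open whether the dependence on $c$ in the bound $nrc$ is sharp for attention.

# Appendix

## A. Proofs

### A.1. Preliminaries

The equivalences are proved in three steps.

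1. Write the output of one head as a linear function of a rank-one matrix.
2. Add these matrices to obtain the convex variables.
3. Split the convex variables back into heads, and delete any surplus.

Identify a head $(W_1,W_2)$ with a pair $(u,v)$, where $u$ stacks the columns of $W_1$ and $v$ stacks the rows of $W_2$. The $(k,\ell)$ block of $uv^\top$ is column $k$ of $W_1$ times row $\ell$ of $W_2$. Hence, for every matrix $M$ of compatible size,

$$
W_1MW_2=\sum_{k,\ell}M[k,\ell]\,(uv^\top)^{(k,\ell)}. \tag{6}
$$

The *cost* of the head is

$$
R=\tfrac12\big(\|u\|_2^2+\|v\|_2^2\big)\ \ge\ \|u\|_2\|v\|_2. \tag{7}
$$

The penalty in (3) is $\beta$ times the total cost. For $\lambda\ge0$, multiplying a head by $\sqrt\lambda$ multiplies both its output and its cost by $\lambda$. A network with fewer than $m$ heads can be padded with zero heads.

### A.2. Proof of Theorem 3.1

By (6) with $M=G_i$, a network with heads $(u_h,v_h)$ makes the same predictions as $Z=\sum_hu_hv_h^\top$ does in (4). The triangle inequality and (7) give $\|Z\|_*\le\sum_hR_h$.

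Conversely, take a singular value decomposition $Z=\sum_h\lambda_hu_hv_h^\top$, which has at most $\min\{d^2,dc\}$ terms. The heads $\sqrt{\lambda_h}(u_h,v_h)$ make the same predictions as $Z$, at total cost $\sum_h\lambda_h=\|Z\|_*$. ∎

### A.3. Proof of Theorem 3.2

**One head.** Let $x_{it}^\top$ be row $t$ of $X_i$, and let $D_j^{(i,t)}$ be the $t$th diagonal block of $D_j^{(i)}$ of size $s\times s$. By the definition of the Kronecker product, $Xu$ stacks the vectors $X_iW_1x_{it}$, and

$$G_{i,j}^{(k,\ell)}=\sum_tx_{it}[k]\,x_{it}[\ell]\,D_j^{(i,t)}.$$

If $K_ju\ge0$, then (1), followed by (6) with $M=x_{it}x_{it}^\top$, gives

$$
(X_iW_1X_i^\top)_+X_iW_2
=\sum_tD_j^{(i,t)}X_iW_1x_{it}x_{it}^\top W_2
=\sum_{k,\ell}G_{i,j}^{(k,\ell)}X_i(uv^\top)^{(k,\ell)}. \tag{8}
$$

**From heads to matrices.** Given a network of any width, assign each head $h$ to one $j$ with $K_ju_h\ge0$. Let $Z_j$ be the sum of $u_hv_h^\top$ over the heads assigned to $j$. The predictions agree by (8). By (7), each summand lies in $R_h\mathcal C_j$. Since $\mathcal C_j$ is convex, $\|Z_j\|_{*,K_j}$ is at most the total cost of these heads. So the penalty does not increase.

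**From matrices to heads.** Suppose every $t_j=\|Z_j\|_{*,K_j}$ is finite. By (2), each $Z_j$ is a finite sum $\sum_h\lambda_hu_hv_h^\top$ with

$$\lambda_h\ge0,\qquad\sum_h\lambda_h=t_j,\qquad K_ju_h\ge0,\qquad\|u_h\|_2,\|v_h\|_2\le1.$$

Collect the heads $\sqrt{\lambda_h}(u_h,v_h)$ over all $j$, discarding zero heads. This network makes the same predictions by (8), and its cost is at most $\sum_jt_j$.

If it has more than $nrc$ heads, their pooled outputs $F_h\in\mathbb R^{nrc}$ satisfy $\sum_ha_hF_h=0$ for some $a\ne0$. Choose the sign of $a$ so that $\sum_ha_hR_h\ge0$. Since every $R_h$ is positive, some $a_h$ is positive, and we may scale $a$ so that $\max_ha_h=1$. Multiply head $h$ by $\sqrt{1-a_h}$. The new pooled output and cost are

$$
\sum_h(1-a_h)F_h=\sum_hF_h,\qquad\sum_h(1-a_h)R_h\le\sum_hR_h,
$$

and at least one head has become zero. Discard the zero heads and repeat until at most $nrc$ remain. ∎

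### A.4. Proof of Theorem 3.3

We choose tokens on which each head reveals a univariate function with one kink. We then count kinks by second differences, a standard approach to univariate ReLU networks (cf. Savarese et al., 2019).

**Data.** Put $L=nq$ and $z_a=ae_1+e_2\in\mathbb R^d$ for $0\le a\le L$. Sample $i$ consists of $z_0$, the pairs $\pm z_a$ with $(i-1)q<a\le iq$, and one zero token if $s$ is even.

Given predictions, let $g(a)$ be the sum of the first output coordinates at the tokens $z_a$ and $-z_a$, for $1\le a\le L$. For $2\le a\le L-1$, put

$$\delta(a)=(-1)^a\big(g(a-1)-2g(a)+g(a+1)\big).$$

This is a linear form in six prediction entries, and its squared coefficients sum to $12$.

**Narrow networks.** Consider one head, and let $w$ be the first column of $W_2$. Summing over the tokens $y$ of the sample that contains $z_a$ gives

$$
g(a)=\sum_y|z_a^\top W_1y|\;y^\top w=|z_a^\top W_1z_0|\;z_0^\top w, \tag{9}
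$$

because the terms of opposite tokens cancel. Thus $g(a)=\alpha|\mu a+\nu|$, with $\alpha,\mu,\nu$ independent of $a$.

The second difference of this function at $a$ is zero unless it has a kink in $(a-1,a+1)$, in which case it has the sign of $\alpha$. This happens for at most two integers $a$, and they are consecutive. Hence one head has $\delta(a)>0$ for at most one $a$. Since $\delta$ is additive over heads, every network with fewer than $L-2$ heads has $\delta(a)\le0$ for some $a$.

**Labels.** For $T>0$, form a network with one head for each $b=2,\dots,L-1$. Its first matrix is $W_1=\sqrt T(e_1-be_2)e_2^\top$. Its second matrix has first column $(-1)^b\sqrt T e_2$ and is zero elsewhere. Take the predictions of this network as the labels.

By (9), the labels have $g(a)=T\sum_b(-1)^b|a-b|$, so $\delta(a)=2T$ for every $a$. The network has zero loss and cost $TR_0$, where $R_0=\frac12\sum_b(b^2+2)$. The conversion from heads to matrices in A.3 shows that the value of (5) is at most $\beta TR_0$.

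A network with fewer than $L-2$ heads misses some $\delta(a)$ by at least $2T$. By Cauchy–Schwarz, its loss is at least $(2T)^2/12=T^2/3$. Any $T>3\beta R_0$ therefore gives a strict gap. ∎

### A.5. Proofs of Theorems 4.1 and 4.2

Only the formula for one head changes.

For the Mixer, $(X_i^\top\otimes I_s)u$ stacks the columns of $W_1X_i$, and column $k$ is $\sum_tX_i[t,k]\,W_1[:,t]$. If $K_ju\ge0$, then (1) gives

$$(W_1X_i)_+W_2=\sum_{t,k}X_i[t,k]\,D_j^{(i,k)}(uv^\top)^{(t,k)}.$$

For group $b$ of the FNO, $K_{b,j}u\ge0$ gives

$$(A_{ib}u)_+v^\top=D_{b,j}^{(i)}A_{ib}\,uv^\top.$$

For linear activation, the same formulas hold for every $u$ with the diagonal matrices omitted. The conversions in A.2 and A.3 now apply unchanged. For the FNO, apply them separately to each group, whose pooled output has dimension $nrc/B$. ∎

## B. Additional Theoretical Results

### B.1. The Number of Activation Patterns

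Let $\rho=\operatorname{rank}(X)\ge1$ in Theorem 3.2. Sahiner et al. (2022) quote the bound $P\le2\rho\,(e(n-1)/\rho)^\rho$. As printed, its right side vanishes for $n=1$. The correct form has the number of rows $N=ns^2$ in place of $n$. For $N\ge2$,

$$
P\le\Big(\frac{eN}{\rho}\Big)^{\rho}\le2\rho\Big(\frac{e(N-1)}{\rho}\Big)^{\rho}. \tag{10}
$$

We recall the standard argument. Sauer's lemma (Sauer, 1972) states that a family of subsets of an $N$-element set that shatters no set of size $\rho+1$ has at most $\sum_{k\le\rho}\binom Nk$ members. This sum is at most $(eN/\rho)^\rho$ for $1\le\rho\le N$.

Any $\rho+1$ rows $\xi_k^\top$ of $X$ satisfy a relation $\sum_ka_k\xi_k=0$ with some $a_k<0$. No $u$ has $\xi_k^\top u\ge0$ exactly when $a_k\ge0$, since that would give $\sum_ka_k\xi_k^\top u>0$. So the patterns shatter no set of $\rho+1$ rows, which proves the first inequality in (10).

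The second holds because $(N/(N-1))^\rho$ is at most $2$ when $\rho=1$, and at most $(\rho/(\rho-1))^\rho\le4$ when $2\le\rho\le N$. ∎
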